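# Distributed Non-swappable Semi-matchings in Time Nearly Linear in the Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-matching assigns every client of a bipartite graph to an adjacent server. It is *non-swappable*, or *stable*, if no client can move to a server that has at least two clients fewer than its own. Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak found such an assignment in $O(\Delta^5)$ rounds, where $\Delta$ bounds the degrees of the servers. For clients of degree two (*stable orientations*), Brandt, Keller, Rybicki, Suomela and Uitto improved this to $O(\Delta^4)$, proved a lower bound of $\Omega(\Delta)$, and conjectured a lower bound of $\Omega(\Delta^2)$. We give a deterministic LOCAL algorithm that takes $O(\Delta\log^5\Delta\,\log(\Delta C))$ rounds, where $C$ bounds the degrees of the clients and both bounds are known to the vertices. The running time does not depend on the size of the graph. This disproves the conjecture, and it is optimal up to a polylogarithmic factor among such running times whenever $2\le C\le\mathrm{poly}(\Delta)$. We also solve the token dropping game of height $L$ in $O(L\Delta\log^5\Delta)$ rounds.

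## 1 Introduction

Let $G=(V,U,E)$ be a bipartite graph with a set $V$ of *servers* and a set $U$ of *clients*, in which no client is isolated. Servers have degree at most $\Delta$ and clients have degree at most $C$, where $\Delta,C\ge2$. The vertices have unique identifiers and know $\Delta$ and $C$.

A *semi-matching* is a set $M\subseteq E$ that contains exactly one edge at each client. We write $d_M(v)$ for the number of clients assigned to a server $v$. The total completion time of the clients is then
$$\mathrm{cost}(M)=\sum_{v\in V}\binom{d_M(v)+1}{2}.$$
We call $M$ *non-swappable* if
$$d_M(v)\le d_M(w)+1\qquad\text{whenever } vu\in M \text{ and } uw\in E\setminus M .$$
These semi-matchings are the local minima of the cost. They are also the pure equilibria of the game in which every client seeks a lightly loaded server.

If the clients are the edges of a graph and the servers are its vertices, a non-swappable semi-matching is a *stable orientation*. This is an orientation in which the in-degree rises by at most one along every edge.

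We work in the synchronous LOCAL model. In one round a vertex exchanges messages of arbitrary size with its neighbors and performs an arbitrary local computation. All algorithms are deterministic. Our question is how many rounds are needed when the running time may depend on the degrees but not on the number of vertices.

### 1.1 Related Work

Semi-matchings were named and studied in the sequential setting by Harvey, Ladner, Lovász and Tamir [12]. Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak [9] showed that a non-swappable semi-matching can be found in $O(\Delta^5)$ rounds. They also proved that its cost is within a factor $1+1/\alpha$ of the optimum, where $\alpha=\max\{1,\frac12(|U|/|V|+1)\}$.

Brandt, Keller, Rybicki, Suomela and Uitto [8] obtained $O(C\Delta^4)$ rounds and proved that $\Omega(\Delta)$ rounds are necessary already for stable orientations. To our knowledge these are the best published bounds that are independent of the size of the graph. They conjectured that stable orientations require $\Omega(\Delta^2)$ rounds [8, Sec. 1.4]. That would have made the problem polynomially harder than bipartite maximal matching, whose complexity is $\Theta(\Delta)$ [5].

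The algorithm of [8] is based on the *token dropping game*. A graph of maximum degree $\Delta$ is arranged in levels $0,\dots,L$, with edges between consecutive levels, and every vertex holds at most one token. A token may move down an unused edge to an empty vertex, which uses up the edge. The task is to reach a position in which no move is possible. The game was solved in [8] in $O(L\Delta^2)$ rounds, and a bound of $o(\Delta^2)$ was left open even for four levels.

When the time may depend on the number of vertices, constant-factor approximations of the cost take polylogarithmically many randomized rounds [2]. General algorithms for locally optimal solutions are also known in that setting [4].

We use several earlier ideas. Server prices come from auction algorithms [7], and the successive halving of the excess comes from [1]. Our first phase is closest to the generalized token dropping algorithm of Balliu, Brandt, Kuhn and Olivetti [6], whose passive tokens act as prices. In that algorithm the waiting time of an edge is bounded in terms of the *product* of the degrees of its ends [6, Lemma 4.2].

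Our scheduling procedure halves degrees along paths and cycles, as in Hańćkowiak, Karoński and Panconesi [11] and Fischer [10]. It removes short augmenting paths in a 2-colored graph, as in [3]. Its weights, which have bounded sums at vertices and large products on edges, resemble the labelings used by Lu and Man [13] to bound spectral radii.

### 1.2 Main Result

**Theorem 1.** *Let $G=(V,U,E)$ be a bipartite graph without isolated clients, and let $\Delta,C\ge2$ be known upper bounds on the degrees in $V$ and $U$. The deterministic algorithm* StableSM *(Sec. 2.3) finds a non-swappable semi-matching of $G$ in*
$$O\big(\Delta\,\log^5\Delta\,\log(\Delta C)\big)$$
*rounds of the LOCAL model.*

By [9], the output is a $(1+1/\alpha)$-approximation of an optimal semi-matching. Taking $C=2$, and letting each edge be simulated by one of its ends, gives the following.

**Corollary 1.** *A stable orientation of a graph with known maximum degree $\Delta\ge2$ can be found deterministically in $O(\Delta\log^6\Delta)$ rounds.*

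Thus the conjectured bound $\Omega(\Delta^2)$ is false, and the lower bound $\Omega(\Delta)$ of [8, Theorem 15] is tight up to a polylogarithmic factor. The question on token dropping is answered as well.

**Theorem 2.** *If $L\ge 1$ and $\Delta\ge2$ are known, the token dropping game can be solved deterministically in $O(L\Delta\log^5\Delta)$ rounds.*

The main new tool is a scheduling procedure (Theorem 3). In every step an adversary declares some moves of clients to be active. The procedure performs some of them, so that each server loses and gains at most $b$ clients. A step takes $O(\log^2\Delta)$ rounds, which is far too few to find a maximal set of moves when $b$ is small. Nevertheless, each move is active in only about $\Delta/b$ steps, up to logarithmic factors, before its client is moved.

Given this tool, we let every server keep a price that drifts towards its degree in $M$. While prices and degrees differ by $O(b)$, servers can exchange $b$ clients per step. The short waiting time then allows prices to drift by about $b/\Delta$ per step. Hence the difference is halved in about $\Delta$ steps, whatever the value of $b$. Two token dropping games of constant height remove the remaining constant error.

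### 1.3 Organization

Section 2 states the scheduling theorem and derives Theorems 1 and 2 from it. Section 3 describes the scheduling procedure and proves that theorem.

## 2 Main Algorithm

By increasing $\Delta$ by a factor less than two, we assume from now on that $\Delta=2^k$ for an integer $k\ge1$. Arbitrary choices are made using identifiers.

### 2.1 Notation and Fair Selection of Arcs

**Definition 1.** *An* arc *of a semi-matching $M$ is a path $e=vuw$ with $vu\in M$ and $uw\in E\setminus M$. It has* tail *$v$,* client *$u$ and* head *$w$. To* apply *$e$ is to replace $vu$ by $uw$ in $M$.*

We view an arc as a directed edge from its tail to its head. When it is applied, all arcs of its client disappear, and new arcs with tail $w$ are created. A path that disappears and later reappears counts as a new arc. At any moment a server is the head of at most $\Delta$ arcs and the tail of at most $\Delta C$ arcs.

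We change $M$ only through calls to a procedure $\mathrm{Select}(A,b)$. Here $A$ is a set of current arcs, called *active*, and the vertices of each arc know whether it is active. The *budget* $b\in\{1,2,4,\dots,\Delta\}$ is known to all vertices. The procedure keeps some state between calls.

**Theorem 3.** *There is a deterministic procedure* Select*, taking $O(k^2)$ rounds per call, such that the following holds for every sequence of calls $\mathrm{Select}(A_t,b_t)$, $t=1,2,\dots$, even if the arguments depend on earlier outcomes.*

*a) Call $t$ applies a subset of $A_t$ whose arcs have distinct clients. Every server is the tail of at most $b_t$ and the head of at most $b_t$ of these arcs.*

*b) Let $N\ge2$. Suppose that, among all arcs that exist at the start of some call, at most $N$ have the same tail and at most $N$ have the same head. Then every arc $e$ satisfies*
$$\sum_{t:\,e\in A_t}b_t\le 2^{22}\Delta k^2\ln N .$$

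In each application we fix in advance a valid $N$ and an integer $\Lambda\ge2^{22}\Delta k^2\ln N$. Then $\Lambda\ge\Delta$, and
$$\sum_{t:\,e\in A_t}b_t\le\Lambda\qquad\text{for every arc } e. \tag{1}$$

### 2.2 Token Dropping

Let $r\ge1$ be an integer, and let $P:V\to\mathbb Z$ satisfy $0\le d_M(v)-P(v)\le r$ for all $v$. Call a server $v$ *full* if $d_M(v)-P(v)=r$. Let $D$ be a set of current arcs that contains no directed walk with more than $L$ arcs.

**Algorithm 1.** Drop$(D,P,r,L)$

```
1: repeat LΛ + 1 times
2:     A = the arcs of D that still exist, have a full tail,
           and have a head that is not full
3:     Select(A, 1)
```

The proof of the next lemma is a two-sided form of the extended traversal argument of [8].

**Lemma 1.** Drop *preserves the inequalities $0\le d_M-P\le r$. When it ends, no remaining arc of $D$ leads from a full server to a server that is not full.*

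*Proof.* In one iteration a full server gains no client and loses at most one. Every other server loses no client and gains at most one. This gives the first claim.

Suppose that an arc $e_0$ is active in iteration $t_0$. We show that $t_0\le L\Lambda$. Then $A$ is empty in the last iteration, which gives the second claim.

For $i\ge0$, let $e_{i+1}$ be the last arc leaving the head of $e_i$ that was applied before iteration $t_i$, and let $t_{i+1}$ be the iteration in which it was applied. Stop when there is no such arc. Symmetrically, for $i\le0$, let $e_{i-1}$ be the last arc entering the tail of $e_i$ that was applied before iteration $t_i$, and let $t_{i-1}$ be its iteration. The arcs $e_i$ form a directed walk in $D$, so there are at most $L$ of them. The times $t_i$ decrease as we move away from $e_0$ in either direction.

Fix $t\le t_0$. The arcs with $t_i\ge t$ form a subwalk $e_a,\dots,e_c$ containing $e_0$, and all of them exist at the start of iteration $t$.

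The head of $e_c$ loses no client in iterations $t,\dots,t_c-1$ and is not full at the start of iteration $t_c$. Hence it is not full at the start of iteration $t$. Similarly, the tail of $e_a$ gains no client in iterations $t,\dots,t_a-1$ and is full at the start of iteration $t_a$. Hence it is full at the start of iteration $t$. It follows that some arc of the subwalk is active in iteration $t$.

By (1), each of the at most $L$ arcs is active at most $\Lambda$ times. Therefore $t_0\le L\Lambda$. ∎

*Proof (of Theorem 2).* Regard the vertices of the game as servers. Regard every edge as a client of degree two, assigned to its upper end, and let $D$ be the set of all initial arcs. Put $P(v)=d_M(v)-1$ if $v$ holds a token, and $P(v)=d_M(v)$ otherwise. With $r=1$, the full servers are those that hold a token.

Each client moves at most once, so we may take $N=\Delta$ and $\Lambda=O(\Delta k^3)$. Every iteration of Drop$(D,P,1,L)$ performs vertex-disjoint legal moves. By Lemma 1, no legal move remains at the end. The number of rounds is $O(L\Lambda k^2)=O(L\Delta k^5)$. ∎

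### 2.3 The Algorithm and Its Analysis

Let $\Lambda$ be the least positive integer such that
$$\Lambda\ge2^{22}\Delta k^2\ln(28k\Lambda\Delta C).$$
Then $\Lambda=O(\Delta k^2\log(\Delta C))$.

Every server $v$ keeps a real *price* $p(v)$. Its *excess* is $x(v)=d_M(v)-p(v)$, and the *gap* of an arc $vuw$ is $p(v)-p(w)$.

**Algorithm 2.** StableSM

```
 1: assign every client to an arbitrary neighbor; p(v) = 0 for all v
 2: for b = Δ/2, Δ/4, ..., 1 do
 3:     η = b / (16Λ)
 4:     repeat 20Λ times
 5:         mark v hot if d_M(v) > p(v), and cold otherwise
 6:         A = the arcs with hot tail, cold head and gap at least 1/4
 7:         Select(A, b)
 8:         p(v) = p(v) + η if v is marked hot, p(v) − η otherwise
 9: P(v) = ⌈p(v) − 5/4⌉ for all v
10: for r = 2, 1 do
11:     D = the arcs vuw with P(v) = P(w) + 1
12:     Drop(D, P, r, 3)
13:     P(v) = P(v) + 1 for all v with d_M(v) − P(v) = r
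14: return M
```

The algorithm makes $20k\Lambda+2(3\Lambda+1)\le28k\Lambda$ calls to Select. Hence Theorem 3 applies with $N=28k\Lambda\Delta C$, and (1) holds for the whole execution.

We first show that steps 2–8 make the excesses small while keeping the gaps small.

**Lemma 2.** *When step 9 is reached, $|x(v)|\le5/4$ for every server $v$.*

*Proof.* Consider one iteration of steps 5–8. A hot server gains no client and loses at most $b$. Thus its excess $x>0$ becomes some $x'\in[x-b-\eta,\,x-\eta]$. For a cold server, $x\le0$ becomes some $x'\in[x+\eta,\,x+b+\eta]$. In both cases
$$|x'|\le\max\{|x|-\eta,\ b+\eta\}.$$
We have $20\Lambda\eta=5b/4$ and $\eta\le b/4$. So if $|x|\le5b/2$ before the iterations with budget $b$, then $|x|\le5b/4$ after them. Initially $|x|\le\Delta$ and $b=\Delta/2$, and the lemma follows by induction. ∎

**Lemma 3.** *After every iteration of steps 5–8, every arc has gap at most $1/2$.*

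*Proof.* Let $B(e)$ be the sum of the budgets of the calls in which $e$ has been active so far. We prove by induction that every existing arc satisfies
$$\mathrm{gap}(e)\le\frac38+\frac{B(e)}{8\Lambda}. \tag{2}$$
By (1), the right-hand side is at most $1/2$. Initially all gaps are zero.

Consider an arc that exists both before and after an iteration. Its gap increases only if its tail is hot and its head is cold, and the increase is then $2\eta=b/(8\Lambda)\le1/8$. If the arc was active, the right-hand side of (2) increases by the same amount. Otherwise its gap was less than $1/4$, and is now less than $3/8$.

Now consider an arc $wuw'$ created by applying $vuw$. Before step 8 we have $p(w)\le p(v)-1/4$. We also have $p(v)-p(w')\le1/2$, by induction if $w'\ne v$ and trivially otherwise. Thus $p(w)-p(w')\le1/4$. Since $w$ is cold, step 8 does not increase this gap. ∎

For $r\in\{0,1,2\}$, let $I_r$ be the following statement:
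$$0\le d_M(v)-P(v)\le r\ \text{ for every server } v,\qquad P(v)\le P(w)+1\ \text{ for every arc } vuw.$$

**Lemma 4.** *Statement $I_2$ holds after step 9. For $r=2,1$, statement $I_{r-1}$ holds after the iteration of steps 11–13 with parameter $r$.*

*Proof.* After step 9 we have $p-5/4\le P<p-1/4$. By Lemma 2, the integer $d_M(v)-P(v)$ lies in $(-1,5/2]$, and hence in $\{0,1,2\}$. By Lemma 3, $P(v)\le P(w)+1$ for every arc $vuw$. This proves $I_2$.

Next we check that both calls to Drop may use $L=3$. In the first call, $P$ is a nondecreasing function of $p$, so every applied arc $vuw$ has $p(w)<p(v)$. Each new arc $wuw'$ therefore has gap less than $p(v)-p(w')\le1/2$. Thus at the start of either call all gaps are at most $1/2$, and $p-5/4\le P<p+3/4$. A directed walk of $\ell$ arcs of $D$ from $v$ to $w$ then satisfies
$$\ell=P(v)-P(w)<p(v)-p(w)+2\le\ell/2+2,$$
so $\ell\le3$.

Assume $I_r$ at step 11. If an arc $vuw\in D$ is applied, then $P(w)=P(v)-1\le P(w')$ for every neighbor $w'$ of $u$. Hence every new arc $wuw'$ has $P(w)\le P(w')$. So $I_r$ is preserved, and every arc along which $P$ drops by one belongs to $D$.

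By Lemma 1, after step 12 every arc $vuw$ with $v$ full and $w$ not full has $P(v)\le P(w)$. Increasing $P$ by one on the full servers therefore gives $I_{r-1}$. ∎

*Proof (of Theorem 1).* At the end $I_0$ holds. Thus $d_M=P$, and $d_M(v)\le d_M(w)+1$ for every arc $vuw$. This says that $M$ is non-swappable. The algorithm makes $O(k\Lambda)$ calls to Select, with $O(1)$ further rounds per call. Its running time is $O(k^3\Lambda)=O(\Delta k^5\log(\Delta C))$. ∎

## 3 Fair Selection via Repeated Halving

It remains to prove Theorem 3. Every arc $e$ carries two real numbers: $z^+(e)$ is stored at its tail and $z^-(e)$ at its head. Both are zero for an initial or newly created arc. The *tail weight* and the *head weight* of $e$ are
$$y^+(e)=\exp z^+(e),\qquad y^-(e)=\exp z^-(e).$$

Each call will increase $z^+(e)+z^-(e)$ for *every* active arc $e$. At the same time, no server will see an increase in its total tail weight or total head weight, except through new arcs. Together these properties bound how often an arc can be active.

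The increase is paid for by the weight of the arcs that disappear. Those arcs may be at other servers, so the payment has to be moved through the graph. The following lemma does this for one halving.

**Lemma 5.** *Let $H$ be a bipartite multigraph of maximum degree at most two, in which every node knows its side. In $O(k)$ rounds on $H$ one can compute a matching $F$, and a number $\tau(c,e)$ for every node $c$ and incident edge $e$, such that:*

*a) $\sum_{e\ni c}\tau(c,e)=0$ for every node $c$, and all $|\tau(c,e)|\le2$;*

*b) for every edge $e=cc'$, the sum $\tau(c,e)+\tau(c',e)$ equals $1$ if $e\notin F$, and is at least $-(1+1/k)$ if $e\in F$.*

*Proof.* We first find a matching whose augmenting paths all have at least $2k$ edges. The components of $H$ are paths and even cycles. For any matching, the augmenting paths are the stretches between consecutive uncovered nodes. Each of them joins the two sides of $H$, two of them can share only endpoints, and a node is an endpoint of at most two.

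Start with $F=\emptyset$. At the start of stage $i=0,1,\dots$, every augmenting path has at least $3^i$ edges. In this stage we augment along a maximal node-disjoint family of augmenting paths with fewer than $3^{i+1}$ edges. To find the family, each uncovered node on one side proposes along its at most two such paths in turn, until it is accepted. A node on the other side accepts one proposal the first time it receives any. This takes $O(3^i)$ rounds.

Consider an augmenting path after stage $i$. If it was already augmenting before the stage, it has at least $3^{i+1}$ edges by maximality. Otherwise its interior contains a path of the family. It is then a concatenation of at least three former augmenting paths, and again has at least $3^{i+1}$ edges. We stop once $3^{i+1}\ge2k$, after $O(k)$ rounds in total.

Now every edge $e\notin F$ sends one unit of mass along $H$ to edges of $F$, one half for each endpoint $c$ of $e$.

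- If $c$ is covered, the half goes through $c$ to the edge of $F$ at $c$.
- If $c$ is uncovered, follow the alternating walk that starts at $c$ with the edge $e$. It cannot reach an uncovered node before it has traversed $k$ edges of $F$. If it does traverse $k$ edges of $F$, each of the first $k$ receives $1/(2k)$. Otherwise the walk ends with an edge of $F$ at a node of degree one, and this last edge receives the whole half.

The mass sent along a walk stays in one maximal stretch of covered nodes, and each such stretch is entered by at most one walk from each end. So at most $3/2$ units cross any node.

An edge of $F$ that receives a whole half from a walk has an endpoint of degree one. It lies on no other walk, and receives at most $1$ in total. Any other edge of $F$ receives at most $2\cdot\frac12+2\cdot\frac1{2k}=1+1/k$.

Let $\tau(c,e)$ be the net mass that leaves $e$ through $c$. Both claims follow, and $\tau$ can be computed in $O(k)$ rounds. ∎

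We now describe a call with arguments $A$ and $b$. Put
$$d=\frac\Delta b=2^j,\qquad \gamma=\frac1{64k},\qquad \delta=\frac{\gamma^2}{500d},\qquad \mu=5\delta d=\frac{\gamma^2}{100},\qquad m_i=3\delta\Big(2+\frac1k\Big)^i .$$
For $i\le j\le k$ we have
$$m_i\le3\delta\,2^i\Big(1+\frac1{2k}\Big)^k\le5\delta\,2^i,\qquad\text{and in particular } m_j\le\mu. \tag{3}$$

Every server divides its incident edges of $G$ into at most $b$ *groups* of size at most $d$. The *tail group* of an arc $vuw$ is the group of $vu$ at $v$. Its *head group* is the group of $uw$ at $w$. A head group contains at most $d$ arcs, and the arcs of a tail group belong to at most $d$ clients.

For a client $u$ that has active arcs, let $Y_u$ be the total tail weight of those arcs. The *class* of each of them is $\lfloor\log_2Y_u\rfloor$. We partition $A$ into *bins* in two ways.

- Two arcs are in the same *head bin* if they have the same head group and the same value of $\lfloor z^-/\gamma\rfloor$.
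- Two arcs are in the same *tail bin* if they have the same tail group, the same class, and the same value of $\lfloor z^+/\gamma\rfloor$.

The numbers $Y_u$, the classes and the bins are computed at the start of the call and stay fixed during it.

**Algorithm 3.** Select$(A,b)$

```
 1: compute the groups, the numbers Y_u and the bins;  F_0 = A
 2: subtract δ from z⁺(e) and from z⁻(e), for every e in A
 3: for i = 0 to j − 1 do
 4:     in every bin, split the arcs of F_i into pairs and at most one
        singleton; call these sets cells
 5:     let H_i be the multigraph on the cells in which every arc of F_i
        is an edge joining its tail cell c⁺(e) to its head cell c⁻(e)
 6:     apply Lemma 5 to H_i, obtaining a matching F_{i+1} and numbers τ
 7:     for every e in F_i, add m_i·τ(c⁺(e), e) to z⁺(e)
                            and m_i·τ(c⁻(e), e) to z⁻(e)
 8: in every head group that meets F_j, call the arc of F_j with the
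    largest z⁻ at the start of the call a proposal
 9: add μ to z⁻(e) for every e in F_j that is not a proposal
10: for every proposal e, subtract 8μ/γ from z⁻(e) and add 9μ/γ to z⁺(e)
11: in every tail group that contains a proposal, apply one proposal
    whose client u has the largest Y_u
```

The two sides of $H_i$ are the tail cells and the head cells. Each cell is simulated by its server, so a round on $H_i$ takes two rounds on $G$. Since $F_{i+1}$ contains at most one arc of each cell, every bin $Q$ satisfies
$$|F_i\cap Q|\le\big\lceil |Q|/2^i\big\rceil. \tag{4}$$

**Lemma 6.** *A call increases $z^+(e)+z^-(e)$ by at least $\delta$ for every $e\in A$. It does not change the numbers of the other arcs.*

*Proof.* Let $g(e)$ be the change of the sum since the start of the call. We claim that after $i$ iterations of the loop,
$$g(e)\ge\delta\ \text{ on } A\setminus F_i,\qquad g(e)\ge\delta-m_i\ \text{ on } F_i .$$
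For $i=0$ this holds because $g(e)=-2\delta=\delta-m_0$. By Lemma 5b, step 7 adds $m_i$ to $g(e)$ on $F_i\setminus F_{i+1}$, and subtracts at most $(1+1/k)m_i=m_{i+1}-m_i$ on $F_{i+1}$. This proves the claim.

Steps 9 and 10 add at least $\mu\ge m_j$ to $g(e)$ on $F_j$. No step changes the numbers of an arc outside $A$. ∎

In the rest of the analysis, $z,y$ denote the values at the start of the call, and $\tilde z,\tilde y$ the values just before step 8. We omit the superscript when the bin or group under consideration determines it.

**Lemma 7.** *For every bin $Q$ we have $|\tilde z(e)-z(e)|\le\gamma$ for all $e\in Q$, and*
$$\sum_{e\in Q}\tilde y(e)\le\sum_{e\in Q}y(e).$$

*Proof.* Let $s(e)=\tilde z(e)-z(e)$. By Lemma 5a and (3),
$$|s(e)|\le\delta+2\sum_{i<j}m_i\le11\delta d\le\gamma,\qquad \sum_{e\in Q}s(e)=-\delta|Q| .$$
By (4), the bin contains at most $|Q|/2^i$ pairs in iteration $i$. The absolute changes in one pair add up to at most $4m_i$, and $\tau$ vanishes at singletons. Hence
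$$\sum_{e\in Q}|s(e)|\le\delta|Q|+\sum_{i<j}\frac{|Q|}{2^i}\cdot20\delta\,2^i\le21k\delta|Q| .$$

All values $z(e)$, $e\in Q$, lie in one interval $[a,a+\gamma)$. By the mean value theorem, $\tilde y(e)-y(e)=s(e)\exp(a+\xi_e)$ for some $\xi_e\in[-\gamma,2\gamma]$. Since $|\exp(\xi_e)-1|\le3\gamma$,
$$\sum_{e\in Q}\big(\tilde y(e)-y(e)\big)\le\exp(a)\,\big(-\delta|Q|+63\gamma k\delta|Q|\big)\le0 .$$
∎

For the final steps of the call we need a bound on geometric sums.

**Fact 1.** *If numbers $y_1,y_2,\ldots\in(0,W]$ have distinct values of $\lfloor(\ln y_i)/\gamma\rfloor$, then their sum is at most $(2+1/\gamma)W$.*

*Proof.* In decreasing order, $y_{i+2}\le W\exp(-i\gamma)$ for $i\ge0$. Also $\sum_{i\ge0}\exp(-i\gamma)\le1+1/\gamma$. ∎

**Lemma 8.** *For every server $v$, the total head weight of the arcs with head $v$ does not increase during a call, provided that arcs which disappear are removed from the total and new arcs are not counted. The same holds for the total tail weight of the arcs with tail $v$.*

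*Proof.* By Lemma 7 it is enough to examine steps 9–11, one group at a time. We use $\exp(t)-1\le2t$ and $1-\exp(-t)\ge t/2$ for $0\le t\le1$.

*Head groups.* Let $e^*$ be the proposal of a head group. Each of its bins has at most $d$ arcs, so by (4) it contains at most one arc of $F_j$. By Fact 1 and Lemma 7, the arcs of $F_j$ in the group have total weight $\tilde y^-$ at most
$$\exp(2\gamma)\,(2+1/\gamma)\,\tilde y^-(e^*)\le(2/\gamma)\,\tilde y^-(e^*).$$
So step 9 adds at most $(4\mu/\gamma)\,\tilde y^-(e^*)$ to the weight of the group. Step 10 removes at least this much from $e^*$. Step 11 only removes arcs from the total.

*Tail groups.* If a tail group has no proposal, nothing changes in it. Otherwise let $u^*$ be the client moved in step 11, and put $Y^*=Y_{u^*}$. Every proposal in the group has a class $q$ with $2^q\le Y^*$.

Fix such a class $q$. Its arcs in the group belong to at most $d$ clients. Hence their total weight $y^+$ is at most $d\,2^{q+1}$, and each has weight at most $2^{q+1}$. Weights in one bin differ by a factor of at most $\exp(\gamma)$. So by (4), every tail bin $Q$ satisfies
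$$\sum_{e\in F_j\cap Q}y^+(e)\le\Big(\frac{|Q|}d+1\Big)\max_{e\in Q}y^+(e)\le\frac{\exp(\gamma)}d\sum_{e\in Q}y^+(e)+\max_{e\in Q}y^+(e).$$
Sum this over the bins of class $q$ in the group, and apply Fact 1 to the maxima. The result is at most $(4+1/\gamma)2^{q+1}$. Summing over all integers $q$ with $2^q\le Y^*$, we find that the proposals in the group have total weight $y^+$ at most
$$4(4+1/\gamma)Y^*\le5Y^*/\gamma .$$

By Lemma 7, step 10 therefore increases the weight of the group by at most
$$\frac{18\mu}\gamma\cdot\exp(\gamma)\cdot\frac{5Y^*}\gamma=0.9\exp(\gamma)\,Y^* .$$
In step 11 all arcs of $u^*$ disappear. Their tail weight at that moment is at least $\exp(-\gamma)Y^*$. As $0.9\exp(2\gamma)<1$, this exceeds the increase. ∎

*Proof (of Theorem 3).* A call consists of at most $k$ applications of Lemma 5 and $O(k)$ further rounds, so it takes $O(k^2)$ rounds.

At most one arc is applied in each tail group and in each head group. All arcs of a client lie in the same tail group, and a server has at most $b$ groups. This proves a).

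Every arc starts with weights equal to one. By Lemma 8 and induction, the arcs that survive a call have total tail weight at most $N$ at every server, and total head weight at most $N$ at every server. So an arc $e$ that survives a call satisfies
$$z^+(e)+z^-(e)\le2\ln N .$$
By Lemma 6, this sum starts at zero, never decreases from call to call, and grows by at least $\gamma^2b_t/(500\Delta)$ whenever $e\in A_t$. There is at most one call in which $e$ disappears, and its budget is at most $\Delta$. Therefore
$$\sum_{t:\,e\in A_t}b_t\le\frac{1000\,\Delta\ln N}{\gamma^2}+\Delta=4\,096\,000\,\Delta k^2\ln N+\Delta\le2^{22}\Delta k^2\ln N ,$$
which proves b). ∎

**Remark 1.** The degrees of the clients enter the running time only through the factor $\ln N$. The bound $O(\Delta^5)$ of [9] does not depend on $C$, and it remains better than Theorem 1 when $\log C$ exceeds roughly $\Delta^4$. We do not know whether time nearly linear in $\Delta$ is possible with no dependence on $C$, or whether stable orientations can be found in $O(\Delta)$ rounds.
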